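# Tight Bounds for γ-Regret without Localization or Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the minimax $\gamma$-regret of structured bandits, that is, the regret against $\gamma$ times the optimal reward. Glasgow and Rakhlin bounded it by their $\gamma$-DEC, with bounds that match under localization, continuity and growth assumptions. We remove all three. Our characterization uses a new single-round quantity, the amortized $\gamma$-DEC, which bounds the high-probability $\gamma$-regret from both sides with leading constant one. The two radii differ only by logarithmic factors and the estimation complexity. For finite classes, a convexified version characterizes the expected $\gamma$-regret. We show that the original $\gamma$-DEC can miss either quantity by a polynomial factor. We also strengthen the lower bound in terms of the original $\gamma$-DEC, making its localization error exponentially small.

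## 1 Introduction

A structured bandit problem is given by a known class $\mathcal F$ of mean reward functions $f:\Pi\to[0,1]$. An unknown $f\in\mathcal F$ is fixed. In each of $T$ rounds, the algorithm picks an action $\pi_t$ and observes $f(\pi_t)$ with noise. When the optimum $f^\star=\max_\pi f(\pi)$ is out of reach, as in many combinatorial problems, one measures the $\gamma$-regret [KKL07, SG08]
$$\mathsf{Reg}_\gamma(T)=\sum_{t=1}^T\big(\gamma f^\star-f(\pi_t)\big),\qquad \gamma\in(0,1].$$

Glasgow and Rakhlin [GR23] sought matching bounds on this quantity for arbitrary classes. They adapted the Decision-Estimation Coefficient (DEC) of [FKQR21, FGH23] to obtain the $\gamma$-DEC, and related the regret to $T\Delta$, where $\Delta$ is the $\gamma$-DEC at a radius of about $T^{-1/2}$. Their result has three limitations.

1. The lower bound holds with probability $1/(3C)$ and loses $3\min(\rho,\Delta+1-\gamma)/C$ per round, where $\rho$ is the spread of $f^\star$ over the class. For fixed $\gamma<1$ and $\rho\approx1$, one needs $C\gtrsim1/\Delta$. This costs polynomial factors in both the probability and the radius.
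2. The upper bound assumes a growth condition and a near-minimizer of the $\gamma$-DEC that is continuous in the radius.
3. The $\gamma$-regret can be negative, so a lower bound in probability gives no bound on the expectation.

We address all three by introducing the *amortized* $\gamma$-DEC, written $\mathsf{adec}^\gamma_\epsilon$. It accounts for the fact that an algorithm may fall behind the benchmark while exploring and catch up later.

Let $\mathfrak R_\delta(T)$ be the smallest $\gamma$-regret that an algorithm can guarantee with probability $1-\delta$ for every $f\in\mathcal F$. For every finite class, every $\gamma$, and every $\delta$ below a small multiple of $1/\log T$, Theorems 1 and 3 give
$$\mathsf{adec}^\gamma_{\underline\epsilon}-\frac6{\sqrt T}\ \le\ \frac{\mathfrak R_\delta(T)}T\ \le\ \mathsf{adec}^\gamma_{\overline\epsilon}+3\overline\epsilon,\tag{1}$$
where
$$\underline\epsilon\asymp\frac1{\sqrt T\log T},\qquad \overline\epsilon\asymp\sqrt{\frac{\log(|\mathcal F|/\delta)\log T}{T}}.$$
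Both inequalities hold even when the regret is negative. They extend to infinite classes, with an online estimation error in place of $\log|\mathcal F|$.

Theorem 4 gives the analogue of (1) for the expected regret, which is the objective posed in [GR23, Section 1]. Theorem 2 returns to the original $\gamma$-DEC and improves the factor $3/C$ in the localization error to $2^{1-C}$.

A new coefficient is needed. We exhibit a class whose $\gamma$-DEC predicts regret $\tilde O(\sqrt T)$ but whose regret is $\Omega(T^{2/3})$. For another class the $\gamma$-DEC predicts regret $T^{3/4}$, but the minimax expected regret is at most zero.

As in earlier work on the DEC, the estimation complexity remains as a gap between the two radii. Our results are statistical, and we make no claim about computation.

### 1.1 Organization

Section 2 contains the definitions and theorems, and Sections 3 and 4 explain the main ideas. Section 5 discusses earlier work and Section 6 gives the examples. The proofs are in Sections 7–9.

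## 2 Preliminaries and Theorem Statements

### 2.1 Structured Bandits and the Amortized DEC

The reward in round $t$ is $r_t=f(\pi_t)+\mathcal N(0,1)$, and $\mathbb P^f,\mathbb E^f$ refer to a run under $f$. We take $\Pi$ finite so that maxima exist and measurability is automatic. No bound depends on $|\Pi|$. For a measure $p$ on $\Pi$, write $p[\phi]=\sum_\pi p(\pi)\phi(\pi)$, and write $|p|$ for its mass.

A *reference* is any function $h:\Pi\to[0,1]$. It has a maximizer $\pi_h$ and a gap function $g_h=h^\star-h$. Let
$$\mathcal B_{p,r}(h)=\{f\in\mathcal F:\ p[(f-h)^2]\le r^2\}.$$
The $\gamma$-DEC of [GR23] is
$$\mathsf{dec}^\gamma_\epsilon=\sup_h\ \inf_{p\in\Delta(\Pi)}\ \sup_{f\in\mathcal B_{p,\epsilon}(h)\cup\{h\}}\big(\gamma f^\star-p[f]\big).$$

Call $\epsilon$ *dyadic* if $\epsilon^{-2}\in\{2,4,8,\dots\}$. For dyadic $\epsilon$ we always write
$$n=\epsilon^{-2},\qquad J=1+\log_2n.$$
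Given a time limit $m\in[1,n]$ and a cost limit $c\ge1$, the *duration* of a distribution $p$ is
$$d(p)=\min\{m,\ c/p[g_h]\},\qquad c/0=\infty.$$
This is how long $p$ can be played before one of the two limits is reached under $h$.

**Definition 1.** A benchmark $b:\mathcal F\to\mathbb R$ is *$\epsilon$-affordable* if there are real functions $0\le\lambda_0\le\dots\le\lambda_J$ on $\mathcal F$ with the following property. For every $j\in\{1,\dots,J\}$, reference $h$ and limits $(m,c)$, there is $p\in\Delta(\Pi)$ such that, with $d=d(p)$, every $f\in\mathcal B_{p,1/\sqrt d}(h)$ satisfies
$$d\,\big(b(f)-p[h]\big)\le\lambda_j(f)\quad\text{if }d<n,\tag{B}$$
$$n\,\big(h^\star-b(f)\big)\ge\lambda_{j-1}(f)\quad\text{if }d=n.\tag{R}$$

Think of $\lambda_j(f)$ as a credit limit. Condition (B) bounds what is borrowed before $f$ can be told apart from $h$. Condition (R) says that if they still look alike after $n$ rounds, then playing $\pi_h$ for $n$ rounds repays the previous limit.

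**Definition 2.** Let $\mathcal W_\epsilon$ be the set of $\epsilon$-affordable benchmarks. The amortized $\gamma$-DEC and its convexification are
$$\mathsf{adec}^\gamma_\epsilon=\inf_{b\in\mathcal W_\epsilon}\sup_{f\in\mathcal F}\big(\gamma f^\star-b(f)\big),\qquad \overline{\mathsf{adec}}{}^\gamma_\epsilon=\inf_{b\in\mathsf{co}(\mathcal W_\epsilon)}\sup_{f\in\mathcal F}\big(\gamma f^\star-b(f)\big).$$

The benchmark $b\equiv0$ is affordable. Taking $h=f$ and $m=c=n$ shows that every affordable $b$ has $b(f)\le f^\star$. Hence both coefficients lie in $[-1,1]$. Like the DEC, they involve one reference and one distribution at a time, with no noise and no adaptivity.

### 2.2 Lower Bounds

Our first theorem makes no assumption on $\mathcal F$.

**Theorem 1.** Let $\epsilon$ be dyadic with $n\ge432J^2T$. For every algorithm there is $f\in\mathcal F$ with
$$\mathbb P^f\Big[\frac1T\mathsf{Reg}_\gamma(T)\ge\mathsf{adec}^\gamma_\epsilon-\frac6{\sqrt T}\Big]\ge\frac1{12J}.$$

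The second concerns the original coefficient. Following [GR23], call $\mathcal F$ *$\rho$-localized* if the values $f^\star$ lie in an interval of length $\rho$. Every class is $1$-localized.

**Theorem 2.** Let $C\ge2$ be an integer, let $B\ge1$, and let $\epsilon\le(16BT\log(2C))^{-1/2}$. Suppose $\mathcal F$ is $\rho$-localized and $\epsilon+1/T<\Delta<\mathsf{dec}^\gamma_\epsilon$. For every algorithm there is $f\in\mathcal F$ with
$$\mathbb P^f\Big[\frac1T\mathsf{Reg}_\gamma(T)\ge\Delta-\frac{\min(\rho,\Delta+1-\gamma)}{B^{C-1}}-3\sqrt B\,\epsilon-\frac1T\Big]\ge\frac1{3C}.$$

**Remark 1.** Taking $B=2$, or $B=1$ when $C=2$, recovers [GR23, Theorem 1]. Taking $B=2$ and $C=1+\lceil\log_2T\rceil$ removes localization. For every class, the regret is then at least $T(\Delta-5\epsilon)-2$ with probability $\Omega(1/\log T)$, at radius $\epsilon\asymp(T\log\log T)^{-1/2}$. Section 6.2 shows that this probability is optimal up to a factor $\log\log T$.

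### 2.3 Upper Bound

We use the standard interface to online estimation.

**Assumption 1.** Before each round $t$, an oracle outputs a reference $h_t$. For every $f\in\mathcal F$ and every adaptive choice of distributions $q_t$ with $\pi_t\sim q_t$, with probability at least $1-\delta$,
$$\sum_{t\le T}q_t[(f-h_t)^2]\le\mathsf{Est}(T,\delta).$$

Every finite class has such an oracle with $\mathsf{Est}(T,\delta)=O(\log(|\mathcal F|/\delta))$; see [FKQR21] and [GR23, Section 2.3].

**Theorem 3.** Under Assumption 1, let $E=\lceil\mathsf{Est}(T,\delta)+\log(1/\delta)\rceil$, and let $\epsilon$ be dyadic with $T\ge360EJn$. There is an algorithm such that for every $f\in\mathcal F$, with probability at least $1-2\delta$,
$$\frac1T\mathsf{Reg}_\gamma(T)\le\mathsf{adec}^\gamma_\epsilon+3\epsilon.$$

### 2.4 Expected Regret

Let $\mathfrak M(T)=\inf_{\mathrm{Alg}}\max_f\mathbb E^f[\mathsf{Reg}_\gamma(T)]$.

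**Theorem 4.** There is an absolute constant $K_1$ for which the following holds. Let $\mathcal F$ be finite, let $\epsilon$ be dyadic, and put $\ell=\log(2|\mathcal F|n)$.

(a) If $n\ge K_1\ell^{11}T$, then $\ \mathfrak M(T)/T\ge\overline{\mathsf{adec}}{}^\gamma_\epsilon-8/\sqrt T$.

(b) If $T\ge K_1\ell^2n$, then $\ \mathfrak M(T)/T\le\overline{\mathsf{adec}}{}^\gamma_\epsilon+4\epsilon$.

We have not tried to optimize the power of $\ell$ in (a).

## 3 Technical Overview of Lower Bounds

We borrow a device from [GR23]: run the algorithm on a reference $h$, stop it once it has accumulated a given gap, and fill the remaining time with $\pi_h$. A model close to $h$ on the resulting distribution produces nearly the same stopped history.

For Theorem 1, we read the credit limits off a successful algorithm. Consider its largest debt under $f$, meaning the furthest it ever falls behind the benchmark. The debt rarely exceeds a high quantile, which gives (B). It reaches a slightly lower quantile often enough that it must sometimes be repaid, which gives (R). These two quantiles can have very different values. This is why Definition 1 has a sequence of limits.

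For Theorem 2, we condition on the accumulated gap lying in one of $C$ intervals. In [GR23] the intervals are evenly spaced, and their length is the error. Ours are geometric. Mixing with $\pi_h$ divides the gap by $B$, which erases its variation within an interval and costs only a factor $\sqrt B$ in the radius.

For Theorem 4(a), the difficulty is that a good expectation may come from rare lucky runs. We move this luck into a random seed. Once the seed is fixed, the algorithm meets a seed-dependent benchmark with high probability, so that benchmark is affordable. Averaging over seeds gives a point of the convex hull.

## 4 Technical Overview of Upper Bound

The algorithm maintains limits $(m,c)$ that the true model is known to afford. It plays the corresponding distributions from Definition 1 for order $Em$ rounds. In most of these rounds the true model lies in the ball, so (B) shows that whichever limit was usually reached can be doubled. There are only $O(\log n)$ doublings, and no continuous path of distributions is needed.

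When the duration reaches $n$, condition (R) supplies a distribution that repays the debt of the previous level $j-1$. The algorithm does not know the true benchmark, but it can measure its debt relative to the best distribution found so far. If this debt has at most doubled since the previous level, up to an additive allowance, the algorithm commits to that distribution. Otherwise it moves to level $j+1$. The debt cannot double $J$ times.

## 5 Comparison to Other Works on the DEC

**Other definitions of the DEC.** The offset DEC [FKQR21] and the average-constrained DEC [KBCTS23] price information with one multiplier for all models. Our credit limits act as model-dependent multipliers that are fixed before the reference is chosen.

The constrained DEC [FGH23] treats $\gamma=1$, and its matching upper bound uses a regularity condition. Chen et al. [CFHQRX24] give quantile and Fano-type lower bounds for nonnegative losses. Xu [Xu26] gives matching bounds through a dynamic program, under admissibility, calibration and growth conditions. Recent work on approximate regret, such as [QA26], treats specific reward classes. To our knowledge, [GR23] is the strongest earlier general result for $\gamma<1$.

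**The continuity assumption.** The assumptions of [GR23] imply a bound on our coefficient.

**Proposition 1.** Let $\epsilon$ be dyadic, and let $\Delta_r\ge0$ be such that $\Delta_r/r^2$ is nonincreasing. Suppose that for each $h$ there is a continuous map $r\mapsto p_r$ on $[\epsilon,1]$ with $\gamma f^\star-p_r[f]\le\Delta_r$ for all $f\in\mathcal B_{p_r,r}(h)$. Then $\mathsf{adec}^\gamma_\epsilon\le2(\Delta_\epsilon+\epsilon)$.

*Proof.* Let every $\lambda_j$ equal $\lambda=n(\Delta_\epsilon+\epsilon)$, and let $b(f)=\gamma f^\star-2\lambda/n$. Fix $h,m,c$. If $p_r[g_h]\le cr^2$ at $r=m^{-1/2}$, choose this $r$. Otherwise, since $p_1[g_h]\le c$, continuity gives $r\in(m^{-1/2},1]$ with $p_r[g_h]=cr^2$.

In both cases $d(p_r)=r^{-2}$, and each $f\in\mathcal B_{p_r,r}(h)$ satisfies
$$d(p_r)\big(\gamma f^\star-p_r[h]\big)\le(\Delta_r+r)/r^2\le\lambda.$$
This gives (B). When $d(p_r)=n$, it also gives $n(h^\star-b(f))\ge2\lambda-\lambda$, which is (R). ∎

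For $\Delta_r$ proportional to $r^a$ with $0\le a\le1$, Theorem 3 therefore gives regret $O(\sqrt{\log T}\,(T\Delta_{\sqrt{E/T}}+\sqrt{TE}))$. This recovers the rate of [GR23, Theorem 3].

## 6 Examples

All three examples have $\gamma=1/2$. They are consistent with the theorems of [GR23], and show that the limitations listed in Section 1 are inherent to the $\gamma$-DEC.

We use median elimination [EMM06]. Among $N$ arms with rewards in $[0,1]$, it finds an $\eta$-optimal arm with probability $1-\delta$ in $O(N\eta^{-2}\log(1/\delta))$ pulls, for $\delta\le1/2$. We apply it to the rewards $\mathbf 1\{r_t>0\}$. It then finds an arm whose mean exceeds all others by $1/8$ within $K_0N\log(1/\delta)$ pulls, where $K_0\ge1$ is absolute. We call this a *search*.

### 6.1 The γ-DEC Can Underestimate the Regret

**Proposition 2.** Let $T=k^3$ with $k\ge8$ even. There is a $0$-localized class of size $k^8$ with $\mathsf{dec}^{1/2}_\epsilon\le8\epsilon$ for all $\epsilon>0$, but $\mathfrak M(T)\ge T^{2/3}/10$ and $\mathfrak R_{1/3}(T)\ge T^{2/3}/4$.

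*Proof.* There is a safe arm $o$ with mean $1/2-1/k$, together with $k^2$ ordinary arms and $T^2$ remote arms. The model $f_{i,z}$ has mean $1/2$ at ordinary arm $i$, mean $1$ at remote arm $z$, and mean $0$ at the other non-safe arms. The benchmark is always $1/2$.

Fix $h$. If $p$ puts mass at least $1/2$ on $\pi_h$, the $\gamma$-regret of $h$ itself is nonpositive. Use the first of the following cases that applies.

- If $h^\star\ge1/2-2\epsilon$, play $\pi_h$. Every model in the ball has regret at most $3\epsilon$.
- If $h(o)<1/4$, mix $\pi_h$ and $o$ equally. The ball is empty unless $\epsilon^2\ge1/128$, and then $8\epsilon\ge1/2$.
- If $\epsilon\ge1/(8k)$, play $o$. The regret is $1/k\le8\epsilon$ for every model, and is nonpositive for $h$.
- Otherwise, let $i^*$ maximize $h$ over the ordinary arms. Put mass $1/2$ on $\pi_h$ and $1/4$ on $i^*$, and spread $1/4$ evenly over the ordinary arms. If $i=i^*$, then $f_{i,z}-h>2\epsilon$ at $i^*$. If $i\ne i^*$, then $|f_{i,z}-h|\ge1/4$ at $i$ or at $i^*$, so the squared distance is at least $1/(64k^2)>\epsilon^2$. The ball is empty.

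For the regret, draw $i$ and $z$ uniformly. Compare with the runs in which $z$, or both $i$ and $z$, have mean zero. This shows that $z$ is pulled with probability at most $1/T$. It also shows that with probability at least $1/2-1/T$, arm $z$ is never pulled and $i$ is not among the first $k^2/2$ non-safe pulls.

On that event the regret is at least $\min(T/k,k^2/4)=k^2/4$. The regret is negative only if $z$ is pulled, and it is always at least $-T/2$. Its expectation is thus at least $(1/2-1/T)k^2/4-1/2\ge k^2/10$. ∎

### 6.2 Constant Probability Requires Localization

**Proposition 3.** Let $C\ge2$ and $N\ge1$ be integers, let $w\in(0,1]$, and put $\epsilon^2=w/N$. There is a class with
$$\mathsf{dec}^{1/2}_\epsilon\ge\tfrac1{16}(w/2)^C-\epsilon^2$$
and $\mathfrak R_{2/C}(T)\le0$ for all $T\ge2K_0N\log C$.

*Proof.* Let $c_j=\frac1{16}(w/2)^{C-j}$ for $0\le j\le C$. For $1\le j\le C$, block $j$ consists of $N$ arms on which $h=1/4-c_j$. Block $C+1$ consists of $\lceil\epsilon^{-2}\rceil$ arms on which $h=0$. Put $b_1=1/4+c_0$, and $b_j=1/4-c_{j-2}$ for $2\le j\le C+1$.

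A model of type $j\le C$ raises $h$ to $2b_j$ at the $i$-th arm of each of the blocks $j,\dots,C$, for some $i$. A model of type $C+1$ raises $h$ to $2b_{C+1}$ at one arm of block $C+1$. Type $j$ has benchmark $b_j$.

Given $p$, take the smallest $j\le C+1$ such that blocks $j,\dots,C$ have total mass at most $w$. Some model of type $j$ differs from $h$ on mass at most $\epsilon^2$. It lies in the ball and has regret at least $b_j-p[h]-\epsilon^2$. If $j=1$, then $b_j-p[h]\ge c_0$. If $j>1$, then $p[h]\le1/4-wc_{j-1}=1/4-2c_{j-2}$, so again $b_j-p[h]\ge c_0$.

The algorithm picks $k\in\{1,\dots,C\}$ uniformly, searches block $k$ with $\delta=1/C$, and commits to the result. If the type is $j\le k$, a successful search earns $2b_j$ for at least $T/2$ rounds. If $j\ge k+2$, every arm of block $k$ has mean at least $b_j$. So the regret is positive only if $k=j-1$ or the search fails. ∎

Take $w=1/\mathrm{polylog}(T)$, and take $C$ to be a small multiple of $\log T/\log\log T$. The $\gamma$-DEC at radius $T^{-1/2}/\mathrm{polylog}(T)$ is then at least $T^{-1/4}$. Yet the regret is positive with probability only $O(\log\log T/\log T)$.

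### 6.3 The γ-DEC Can Overestimate the Expected Regret

**Proposition 4.** For large $T$, there is a $0$-localized class with $\mathsf{dec}^{1/2}_\epsilon=\Omega(T^{-1/4})$ for all $\epsilon\ge T^{-5/8}$ and $\mathfrak R_{1/2}(T)=\Omega(T^{3/4})$, but $\mathfrak M(T)\le0$.

*Proof.* Let $N=\lceil T^{5/4}\rceil$, $k=\lfloor T/(2K_0)\rfloor$ and $\Delta=k/(8N)$. There are $N$ arms, and $f_i$ equals $1$ at arm $i$ and $1/2-\Delta$ elsewhere.

The constant reference $1/2-\Delta$ and the least likely arm show that $\mathsf{dec}^{1/2}_\epsilon\ge\Delta-1/N$. For uniform $i$, any algorithm misses arm $i$ with probability at least $1-T/N$, and then its regret is $\Delta T$.

Now search $k$ random arms with $\delta=1/2$ and commit. With probability at least $k/(2N)$, this plays arm $i$ for at least $T/2$ rounds. The expected regret is at most $\Delta T-\frac k{2N}\cdot\frac T4=0$. ∎

## 7 Proof of Theorems 1 and 2

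For a reference $h$ and a model $f$, write $u=h^\star$, $g=g_h$, and
$$G_t=\sum_{i\le t}g(\pi_i),\qquad I_t=\sum_{i\le t}(f-h)^2(\pi_i).$$
By Cauchy–Schwarz,
$$\sum_{i\le t}|f-h|(\pi_i)\le\sqrt{TI_t}.\tag{2}$$

### 7.1 Proof of Theorem 1

We prove a statement about general benchmarks.

**Lemma 1.** Let $n\ge432J^2T$ and $\zeta=1/(12J)$. Suppose an algorithm satisfies
$$\mathbb P^f\Big[\sum_{t\le T}f(\pi_t)<Tb(f)\Big]\le\zeta\quad\text{for all }f\in\mathcal F.$$
Then $b-5/\sqrt T$ is $\epsilon$-affordable.

If Theorem 1 failed, the lemma would apply to $b(f)=\gamma f^\star-\mathsf{adec}^\gamma_\epsilon+6/\sqrt T$. It would give $\mathsf{adec}^\gamma_\epsilon\le\mathsf{adec}^\gamma_\epsilon-1/\sqrt T$, which is impossible.

*Proof of Lemma 1.* Note that $b\le1$. Put $\kappa=3T/n$, so that $\kappa\le\zeta^2$. For a random variable $Z\ge0$, its *upper $q$-quantile* is the least $z\ge0$ with $\mathbb P[Z>z]\le q$. It also satisfies $\mathbb P[Z\ge z]\ge q$.

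**The credit limits.** Let
$$D_f=\max_{0\le t\le T}\sum_{i\le t}\big(b(f)-f(\pi_i)\big).$$
For $0\le j\le J$, let $\Lambda_j(f)$ be the upper $(1/2-5j\zeta)$-quantile of $D_f$ under $\mathbb P^f$. Define
$$\lambda_j=(3\Lambda_j+7\sqrt T)/\kappa.$$
These functions are nonnegative and nondecreasing in $j$. Now fix $j\ge1$, $h$, $m$ and $c$, and set $q=1/2-(5j-2)\zeta$. Then
$$\mathbb P^f[D_f>\Lambda_j(f)]\le q-2\zeta,\qquad\mathbb P^f[D_f\ge\Lambda_{j-1}(f)]\ge q+3\zeta.\tag{3}$$

**A path of measures.** Run the algorithm on $h$. For $0\le s\le T$, let $z_s$ be the upper $q$-quantile of $G_s$. Then $z_s\le z_{s+1}\le z_s+1$. Define
$$\tau_s=\min\big(s,\ \min\{t:G_t>z_s\}\big),\qquad\mu_s=s\,\delta_{\pi_h}+\mathbb E^h\sum_{t\le\tau_s}\delta_{\pi_t}.$$
The measures $\mu_s$ increase with $s$. They satisfy $s\le|\mu_s|\le2s$ and $\mu_s[g]\le z_s+1$.

Interpolate linearly between consecutive $\mu_s$, and continue beyond $\mu_T$ by adding mass at $\pi_h$. This gives a continuous increasing path $\mu(x)$, for $0\le x\le3T$, with $|\mu(x)|=x$.

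**The distribution.** Let $x$ be the largest number in $[0,\kappa m]$ with $\mu(x)[g]\le\kappa c$. Then $x\ge\kappa$. Put $\mu=\mu(x)$ and $p=\mu/x$. Either $x=\kappa m$ or $\mu[g]=\kappa c$, and in both cases $d(p)=x/\kappa$.

Let $s$ be the largest index with $|\mu_s|\le x$, and put $\tau=\tau_s$. Then
$$\mu\ge\mu_s,\qquad\mu[g]\le z_s+2,\qquad x\ge s,\qquad x\le2s+2\ \text{ if }s<T.\tag{4}$$

**Change of measure.** Fix $f\in\mathcal B_{p,1/\sqrt{d(p)}}(h)$, and drop it from the notation $b(f)$ and $\Lambda_j(f)$. We have $\mathbb E^h[I_\tau]\le\mu[(f-h)^2]\le\kappa$.

The KL divergence between the laws of the history up to $\tau$ under $h$ and under $f$ is $\frac12\mathbb E^h[I_\tau]$. By the Pinsker and Markov inequalities, each event $\mathcal E$ determined by that history satisfies
$$\mathbb P^f[\mathcal E,\ I_\tau\le1]\ge\mathbb P^h[\mathcal E]-\kappa-\sqrt\kappa/2\ge\mathbb P^h[\mathcal E]-\zeta.$$
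Now $\mathbb P^h[G_\tau\ge z_s]\ge q$ and $\mathbb P^h[\tau=s]\ge1-q$. Hence
$$\mathbb P^f[G_\tau\ge z_s,\ I_\tau\le1]\ge q-\zeta,\qquad\mathbb P^f[\tau=s,\ I_\tau\le1]\ge1-q-\zeta.\tag{5}$$

**Condition (R).** Suppose $s=T$. By (3), (5) and the hypothesis, with probability at least $\zeta$ under $f$ we have all of
$$I_T\le1,\qquad D_f\ge\Lambda_{j-1},\qquad\sum_{t\le T}f(\pi_t)\ge Tb.$$
Fix such an outcome. The last inequality and (2) give
$$T(u-b)\ge-\sqrt T.\tag{6}$$
If $D_f$ is attained at time $t$, then $\sum_{i>t}(f(\pi_i)-b)\ge\Lambda_{j-1}$. Thus $(T-t)(u-b)\ge\Lambda_{j-1}-\sqrt T$. By (6) we also have $t(u-b)\ge-\sqrt T$. Adding these gives
$$u-b+\frac5{\sqrt T}\ge\frac{\Lambda_{j-1}+3\sqrt T}T\ge\frac{\lambda_{j-1}}n.$$
Since $d(p)=n$ forces $x=3T$ and $s=T$, this proves (R) for $b-5/\sqrt T$.

**Condition (B).** Both events in (5) have probability above $q-2\zeta$. By (3), each contains an outcome with $D_f\le\Lambda_j$. At such an outcome, (2) gives
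$$\tau(b-u)+G_\tau\le\Lambda_j+\sqrt T.\tag{7}$$
We bound $\mu[b-h]=x(b-u)+\mu[g]$ using (4).

If $b\le u$, apply (7) on the first event. Since $x\ge\tau$, we get $\mu[b-h]\le\Lambda_j+\sqrt T+2$.

If $b>u$, the first event gives $z_s\le\Lambda_j+\sqrt T$, and the second gives $s(b-u)\le\Lambda_j+\sqrt T$. For $s<T$ it follows that $x(b-u)\le2\Lambda_j+2\sqrt T+2$. For $s=T$, (6) gives $x(b-u)\le3\sqrt T$.

In every case $\mu[b-h]\le3\Lambda_j+7\sqrt T$. Dividing by $\kappa$ proves (B) for $b$, and hence for $b-5/\sqrt T$. ∎

### 7.2 Proof of Theorem 2

Choose $h$ such that every $p$ has a *witness*, meaning some $f\in\mathcal B_{p,\epsilon}(h)\cup\{h\}$ with $\gamma f^\star-p[f]>\Delta$. Put
$$a=(1-\gamma)u+\Delta-\epsilon-1/T,$$
so that $a>(1-\gamma)u$. A witness satisfies
$$\gamma f^\star-u+p[g]>\Delta-\epsilon.\tag{8}$$
If $p[g]\le a+1/T$, then (8) forces $f^\star>u$, and in particular $f\in\mathcal F$. Apply this to $p=\delta_{\pi_h}$ and use localization to get
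$$\gamma f^\star-u>\Delta-\epsilon-\rho\quad\text{for all }f\in\mathcal F.\tag{9}$$

**Choosing the model.** Let $\tau$ be the first time that $G_t\ge aT$, or $T$ if there is none. Put $Z=G_\tau/T\le a+1/T$ and $\rho'=\min(\rho,a)$. Consider the $C$ events
$$\{Z\ge\rho'\},\qquad\{\rho'B^{-i}\le Z<\rho'B^{1-i}\}\ \ (1\le i\le C-2),\qquad\{Z<\rho'B^{2-C}\}.$$
They cover all outcomes, so one of them, $\mathcal E$, has $\mathbb P^h[\mathcal E]\ge1/C$. Define
$$\nu=\frac1{BT}\,\mathbb E^h\Big[\sum_{t\le\tau}\delta_{\pi_t}\,\Big|\,\mathcal E\Big],\qquad p=\nu+(1-|\nu|)\delta_{\pi_h}.$$
Then $p[g]=\mathbb E^h[Z\mid\mathcal E]/B\le a+1/T$. Let $f$ be a witness for $p$, and put $\kappa=BT\epsilon^2$. Then $\mathbb E^h[I_\tau\mid\mathcal E]\le\kappa$. The event $\mathcal E'=\mathcal E\cap\{I_\tau\le2\kappa\}$ therefore satisfies
$$\mathbb P^h[\mathcal E']\ge\frac1{2C},\qquad\mathbb E^h[I_\tau\mid\mathcal E']\le\kappa.$$

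**Claim 1.** $\mathbb P^f[\mathcal E']\ge1/(3C)$.

*Proof.* The likelihood ratio of the stopped history is $e^{M-I_\tau/2}$, where
$$M=\sum_{t\le\tau}(f-h)(\pi_t)\,(r_t-h(\pi_t)).$$
For $\beta>0$ we have $\mathbb E^he^{-\beta M-\beta^2I_\tau/2}=1$. Restricting to $\mathcal E'$ and applying Jensen's inequality gives
$$-\mathbb E^h[M\mid\mathcal E']\le\log(2C)/\beta+\beta\kappa/2.$$
At the best $\beta$, the right side is $\sqrt{2\kappa\log(2C)}\le8^{-1/2}$. Also $\kappa\le1/(16\log4)$. A second application of Jensen's inequality gives
$$\mathbb P^f[\mathcal E']\ge\mathbb P^h[\mathcal E']\exp(-8^{-1/2}-\kappa/2)\ge\tfrac23\mathbb P^h[\mathcal E'].\qquad∎$$

**Claim 2.** On $\mathcal E'$, the regret under $f$ satisfies
$$\frac1T\mathsf{Reg}_\gamma(T)\ge\Delta-\rho'B^{1-C}-(1+\sqrt{2B})\epsilon-\frac1T.$$

*Proof.* By (2), replacing $f$ with $h$ in the first $\tau$ rounds changes the average reward by at most $\sqrt{2B}\,\epsilon$.

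Suppose first that $Z\ge a$, where we argue as in [GR23]. Let $\theta=\tau/T$. Since $g\le u$, we have $\theta u\ge a>(1-\gamma)u$, so $\theta\ge1-\gamma$. Since $f^\star>u$, the average reward is at most
$$\theta u-a+(1-\theta)f^\star+\sqrt{2B}\,\epsilon\le\gamma f^\star+(1-\gamma)u-a+\sqrt{2B}\,\epsilon.$$
The claim follows from the definition of $a$.

Suppose now that $Z<a$. Then $\tau=T$, and the average regret is at least $\gamma f^\star-u+Z-\sqrt{2B}\,\epsilon$.

- If $\mathcal E$ is the first event, then $Z\ge\rho$, and (9) applies.
- If $\mathcal E$ is a middle event, then $Z\ge p[g]$, and (8) applies.
- If $\mathcal E$ is the last event, then $p[g]\le\rho'B^{1-C}$, and (8) applies. ∎

The two claims prove the theorem, since $\rho'\le\min(\rho,\Delta+1-\gamma)$ and $1+\sqrt{2B}\le3\sqrt B$. ∎

## 8 Proof of Theorem 3

The theorem follows by applying the next lemma to a nearly optimal $b\in\mathcal W_\epsilon$.

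**Lemma 2.** Under the hypotheses of Theorem 3, let $b\in\mathcal W_\epsilon$. For every $f\in\mathcal F$, with probability at least $1-2\delta$, Algorithm 1 satisfies
$$\frac1T\sum_{t\le T}f(\pi_t)\ge b(f)-\tfrac52\epsilon.$$

**Algorithm 1.** Put $L=36EJ$. Initialize $m=c=j=1$ and $D_0=\hat v=0$, and let $\hat p$ be any distribution. Repeat the following *stage*.

1. For $12Em$ rounds, obtain $h$ from the oracle and act as follows.
   - If $h^\star<\hat v-m^{-1/2}$, play from $q=\hat p$ and record the *score* $\hat v$. Call the round *idle*.
   - Otherwise, take $p$ from Definition 1 for $(j,h,m,c)$ and put $\alpha=d(p)/(2m)$. Play from $q=\alpha p+(1-\alpha)\delta_{\pi_h}$ and record the score $q[h]$. Call the round *long* if $d(p)=m$, and *short* otherwise.
2. Call the stage long or short according to which kind of round was more frequent. Among the rounds of that kind, select the $2Em$ with the largest $h^\star$, and let $v$ be the smallest selected value. If $v-m^{-1/2}>\hat v$, set $\hat v=v-m^{-1/2}$ and let $\hat p$ be the average of $\delta_{\pi_h}$ over the selected rounds.
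3. If the stage is short, double $c$. If it is long and $m<n$, double $m$. If it is long and $m=n$, then *level $j$ ends*:
   - Let $t_j$ be the number of rounds so far and $S_j$ their total score. Put $\hat v_j=\hat v$ and $D_j=(\hat v_jt_j-S_j)^+$.
   - If $D_j\le2D_{j-1}+L$, *commit*: play from $\hat p$, with score $\hat v$, until round $T$. Otherwise increase $j$ by one.

If an instruction cannot be carried out, the algorithm plays arbitrarily. The proof shows that this does not happen when the oracle succeeds.

*Proof of Lemma 2.* Work on the event $\sum_tq_t[(f-h_t)^2]\le E$. Write $b=b(f)\le1$ and $\Lambda_j=\lambda_j(f)+\sqrt n$. Call a round *good* if it is not idle and $f\in\mathcal B_{p,1/\sqrt{d(p)}}(h)$.

**Claim 3.** We always have $\hat p[f]\ge\hat v$. Each stage contains a good round of its own kind with $h^\star\le\hat v+m^{-1/2}$, where $\hat v$ is the value after step 2.

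*Proof.* We use induction over stages. An idle round has $\hat p[f-h]>m^{-1/2}$, so its estimation error exceeds $1/m$. Any other round that is not good has error above $\alpha/d(p)=1/(2m)$. Thus at most $2Em$ rounds of the stage are not good.

The more frequent kind therefore has at least $5Em$ rounds. At least $3Em$ of them are unselected, and one of those is good. It has $h^\star\le v\le\hat v+m^{-1/2}$.

Each selected round gives $\pi_h$ probability at least $1/2$. So the average of $(f-h)^2(\pi_h)$ over these rounds is at most $2E/(2Em)=1/m$. The average of $f(\pi_h)$ over them is then at least $v-m^{-1/2}$. ∎

**Claim 4.** At the start of every stage,
$$\tfrac m2(b-\hat v)\le\Lambda_j,\qquad\tfrac c2-m(\hat v-b)^+\le\Lambda_j.\tag{10}$$

*Proof.* Both inequalities hold initially. Increasing $\hat v$ or $j$ preserves both, and increasing $m$ preserves the second. For the remaining changes, apply (B) to the round given by Claim 3.

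In a long stage with $m<n$, (B) gives $m(b-h^\star)\le\lambda_j(f)$. Hence $m(b-\hat v)\le\Lambda_j$, and $m$ may be doubled.

In a short stage, $d=d(p)<m$ and $d\,p[g_h]=c$. So (B) gives $d(b-h^\star)+c\le\lambda_j(f)$. Hence $c-m(\hat v-b)^+\le\Lambda_j$, and $c$ may be doubled. ∎

**The algorithm commits in time.** A short round requires $c<m\le n$. So each of $m$ and $c$ is doubled at most $\log_2n$ times. The first $J$ levels thus contain at most $3J$ stages, and $t_j\le Ln\le T/10$ for $j\le J$.

If the algorithm did not commit by level $J$, we would have $D_J>(2^J-1)L\ge Ln$. This contradicts $D_J\le t_J$.

**The debt before committing.** Every score in a stage is at least $\hat v-m^{-1/2}-c/(2m)$. By (10), a round at level $j$ has
$$m(b-\text{score})\le m(b-\hat v)+\sqrt m+\tfrac c2\le m(b-\hat v)^++\sqrt m+\Lambda_j\le4\Lambda_j.$$
Sum over at most $3J$ stages of $12Em$ rounds each. Since $\Lambda_j$ is nondecreasing in $j$, every completed level satisfies
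$$bt_j-S_j\le4L\Lambda_j.\tag{11}$$

**Repayment.** Let $j$ be the level at which the algorithm commits, and put $x=\hat v_j-b+2\epsilon$. Apply (R) to the round given by Claim 3 in the last stage. This gives $\hat v_j+\epsilon-b\ge\lambda_{j-1}(f)/n$, that is, $nx\ge\Lambda_{j-1}>0$.

If $j>1$, then (11) yields
$$\hat v_{j-1}t_{j-1}-S_{j-1}\le(\hat v_j-b)t_{j-1}+4L\Lambda_{j-1}\le5Lnx.$$
So $D_{j-1}\le5Lnx$, which also holds for $j=1$. The rule for committing gives $D_j\le10Lnx+L$. Since $T\ge10Ln$, the total score $S$ over all $T$ rounds satisfies
$$bT-S\le D_j-T(\hat v_j-b)\le10Lnx+L-Tx+2T\epsilon\le L+2T\epsilon.$$

**From scores to rewards.** Claim 3 and Cauchy–Schwarz give $\sum_tq_t[f]\ge S-\sqrt{TE}$. By the Azuma–Hoeffding inequality, $\sum_tf(\pi_t)\ge\sum_tq_t[f]-\sqrt{TE}$ except with probability $\delta$. Finally, $L\le T\epsilon/10$ and $\sqrt{TE}\le T\epsilon/18$. The lemma follows. ∎

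## 9 Proof of Theorem 4

For part (b), write a nearly optimal $b\in\mathsf{co}(\mathcal W_\epsilon)$ as a mixture of affordable benchmarks. Draw one of them, $b'$, and run Algorithm 1 with $\delta=1/n$. Lemma 2 applies because $E$ and $J$ are $O(\ell)$. Mean rewards are nonnegative and $b'\le1$, so the expected average reward is at least $b(f)-\frac52\epsilon-2/n$. Since $2/n<\frac32\epsilon$, part (b) follows.

For part (a), fix an algorithm $A$ with horizon $T$. For an action sequence, write $X=\frac1T\sum_tf(\pi_t)$. Throughout, $K_1$ is sufficiently large.

### 9.1 Moving the Randomness into a Seed

We simulate $A$ using two known ideas: halving [Lit88], and the random thresholds used in replicable learning [ILPS22, BGH+23]. Set
$$R=\frac1{13\ell},\qquad\sigma=\frac R{4\ell},\qquad\eta=\frac\sigma{20\ell},\qquad K=\Big\lceil\frac{8\ell}{\eta^2}\Big\rceil=O(\ell^7).$$
Write $\|\phi\|_t^2=\sum_{i\le t}\phi(\pi_i)^2$. The *seed* consists of the coins of $A$, standard Gaussians $\xi_t$, and a list of exponential thresholds with mean $\sigma$, all independent.

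The simulation keeps a set $\mathcal G$, initially $\mathcal F$, and its pointwise median $h$. All models start unmarked. Step $t$ is as follows.

1. Obtain $\pi_t$ from $A$ and play it $K$ times. Let $\hat f_t\in\mathcal F$ be the least-squares fit to the real rewards seen in this simulation.
2. While some unmarked $f'\in\mathcal G$ has $\|f'-h\|_t>2R$, *test* the first such $f'$ with the next threshold $\theta$. Accept it if $\|f'-\hat f_t\|_t-\eta\le\theta$, and mark it otherwise. On acceptance, replace $\mathcal G$ with $\{f''\in\mathcal G:\|f''-f'\|_t\le R\}$, recompute $h$, and clear all marks.
3. Give $A$ the artificial reward $h(\pi_t)+\xi_t$.

The *ideal run* uses the statistic $\|f'-f\|_t-2\eta$ in step 2 instead. It depends only on the seed and $f$. Call the seed *stable* if every accepted test of the ideal run has $\theta\ge\|f'-f\|_t$. Call the real run *accurate* if $\|\hat f_t-f\|_t\le\eta$ for all $t$.

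**Lemma 3.** Fix $f\in\mathcal F$.

(i) For every seed, the real run is accurate with probability at least $1-1/n$. If it is accurate and the seed is stable, its actions equal those of the ideal run.

(ii) Given the actions of the ideal run, the seed is stable with probability at least $1/2$.

(iii) For either run and any $\phi:\Pi^T\to[0,1]$,
$$\tfrac12\mathbb E^f[\phi]-\tfrac3n\le\mathbb E[\phi]\le2\,\mathbb E^f[\phi]+\tfrac3n,$$
where $\mathbb E^f$ refers to $A$ itself.

*Proof.* (i) Let $\bar r_i$ be the average real reward at step $i$. For each $f'$,
$$\exp\Big(\frac K4\sum_{i\le t}\big[(\bar r_i-f(\pi_i))^2-(\bar r_i-f'(\pi_i))^2\big]+\frac K8\|f'-f\|_t^2\Big)$$
is a martingale with mean one. By Ville's inequality, all of these stay below $e^\ell$ with probability at least $1-1/n$. Taking $f'=\hat f_t$ gives $\|\hat f_t-f\|_t^2\le8\ell/K\le\eta^2$.

In an accurate run, each statistic lies in the interval $[\|f'-f\|_t-2\eta,\ \|f'-f\|_t]$. For a stable seed, induction shows that each test then has its ideal outcome.

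(ii) We first show that each acceptance shrinks $\mathcal G$ below $3/4$ of its size. At each action, at least half of the $f''\in\mathcal G$ satisfy $|f''-f'|\ge|h-f'|$. If the new set kept $3/4$ of $\mathcal G$, at least a third of its members would satisfy this at each action. Averaging would give $\|f'-h\|_t^2\le3R^2$, a contradiction. So a run uses at most $1+\log_{4/3}|\mathcal F|\le5\ell$ medians.

Condition on the coins, the $\xi_t$, and the outcomes of all ideal tests. The thresholds of the accepted tests are independent, and each is conditioned to be at least its statistic. By memorylessness, the seed is stable with probability at least $e^{-5\ell\cdot2\eta/\sigma}=e^{-1/2}$.

(iii) There are at most $5\ell|\mathcal F|$ tests. All their thresholds are at most $R/2$, except with probability $5\ell|\mathcal F|e^{-2\ell}\le1/n$. Assume this, and for the real run also assume accuracy.

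Every accepted $f'$ then has $\|f'-f\|_t\le R/2+2\eta\le R$, so $f$ stays in $\mathcal G$. A test of $f$ itself always accepts, so $\|f-h\|_t\le2R$ in step 3. Apply this at the last use of each median. The shifts $a_t=(h-f)(\pi_t)$ then satisfy
$$\sum_ta_t^2\le20\ell R^2\le\frac1{8\ell}.$$

Modify the run by setting the shifts to zero from the first step at which this bound would fail. This changes the run with probability at most $2/n$. Compare the modified run with the one in which all shifts are zero, whose actions have the law of $A$ under $f$.

The log-likelihood ratio is $\sum_ta_t\xi_t\pm\frac12\sum_ta_t^2$, where the sign depends on the law under which the $\xi_t$ are standard Gaussian. Under either law, $|\sum_ta_t\xi_t|\le1/2$ except with probability $2e^{-\ell}\le1/n$. Outside this event the ratio lies in $[1/2,2]$, which proves (iii). ∎

### 9.2 Completing the Proof

Let $k=\lceil12\ell\rceil$, $\zeta=1/(12J)$ and $\alpha=\zeta/4$. Put $T'=kKT/\alpha$. Then $T'=O(\ell^9T)$, so $n\ge432J^2T'$.

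Let $\omega$ be a tuple of $k$ independent seeds. Define an algorithm $A_\omega$ with horizon $T'$. It first runs the $k$ simulations. It then repeats the action sequence of the simulation with the largest total real reward.

Fix $f$, and let $y_0$ be a median of $X$ under $A$. Let $X_i$ be the value of $X$ in the $i$-th real run. Let $Y_i$ be its value in the $i$-th ideal run if that seed is stable, and $0$ otherwise. Put
$$Y=\max_iY_i,\qquad Z=\frac1k\sum_i(y_0-X_i)^+,$$
and define
$$b_\omega(f)=y_0+(1-\alpha)(Y-y_0)-\tfrac12\mathbb E[Z\mid\omega]-\frac2{\sqrt T}.$$
This depends only on $\omega$ and $f$.

**Claim 5.** For every $\omega$, we have $b_\omega-5/\sqrt{T'}\in\mathcal W_\epsilon$.

*Proof.* Fix $\omega$ and $f$. Except with probability $2k/n\le\zeta/2$, all runs are accurate and each average real reward is within $1/\sqrt T$ of $X_i$. By Lemma 3(i), we then have $\max_iX_i\ge Y$. So the average mean reward of $A_\omega$ is at least
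$$y_0-\alpha Z+(1-\alpha)(Y-y_0)-2/\sqrt T.$$
By Markov's inequality, $\alpha Z\le\frac12\mathbb E[Z\mid\omega]$ except with probability $\zeta/2$. Now apply Lemma 1 with horizon $T'$. ∎

**Claim 6.** For every $f$, we have $\mathbb E_\omega[b_\omega(f)]\ge\mathbb E^f[X]-3/\sqrt T$.

*Proof.* By Lemma 3(ii) and (iii), $\mathbb P[Y_i\ge y_0]\ge1/8-3/(2n)\ge1/9$. Hence $\mathbb P[Y<y_0]\le e^{-k/9}\le1/n$.

For $y\ge y_0$, put $w=\mathbb P^f[X>y]\le1/2$. The same lemma gives $\mathbb P[Y_i>y]\ge w/4-3/(2n)$. Therefore
$$\mathbb P[Y>y]\ge1-e^{-kw/4}-\frac{3k}{2n}\ge\frac32w-\frac{3k}{2n}.$$
The last step uses $k\ge12$ and the concavity of $1-e^{-3w}$ on $[0,1/2]$. Integrating over $y$ gives
$$\mathbb E[Y]-y_0\ge\tfrac32\mathbb E^f[(X-y_0)^+]-O(k/n).$$
Lemma 3(iii) also gives $\mathbb E[Z]\le2\mathbb E^f[(y_0-X)^+]+3/n$. Since $\frac32(1-\alpha)\ge1$,
$$\mathbb E_\omega[b_\omega(f)]\ge y_0+\mathbb E^f[(X-y_0)^+]-\mathbb E^f[(y_0-X)^+]-\frac2{\sqrt T}-O(k/n).$$
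The first three terms sum to $\mathbb E^f[X]$. The last is at most $1/\sqrt T$ when $K_1$ is large. ∎

The mean of a bounded random vector in $\mathbb R^{\mathcal F}$ lies in the convex hull of its range. By Claim 5, $\mathbb E_\omega[b_\omega]-5/\sqrt{T'}$ therefore belongs to $\mathsf{co}(\mathcal W_\epsilon)$. Claim 6 now gives
$$\overline{\mathsf{adec}}{}^\gamma_\epsilon\le\max_f\big(\gamma f^\star-\mathbb E^f[X]\big)+\frac8{\sqrt T}.$$
Taking the infimum over $A$ proves part (a). ∎
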